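\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\newtheorem{thm}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\T}{\mathcal{T}}
\newcommand{\mX}{\mathcal{X}}
\newcommand{\mm}{\mu_{\min}}
\newcommand{\tm}{t_{\mathrm{mix}}}
\newcommand{\eps}{\varepsilon}
\newcommand{\loss}{\operatorname{Loss}}
\newcommand{\var}{\operatorname{Var}}

\title{Asynchronous Q-learning: Greedy Policies, Optimal Stepsizes\\ and the Exponent $9/2$}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
Q-learning is run in order to obtain a policy, but its sharp guarantees concern the estimated values. We determine how many samples asynchronous Q-learning needs before its greedy policy is $\eps$-optimal, when the stepsize sequence is chosen as well as possible. Let $H$ be the effective horizon and $\mm$ the smallest sampling frequency of a state-action pair. For small $\eps$, the answer is $H^{9/2}/(\mm\eps^2)$ up to logarithmic factors. The upper bound holds along a single Markovian trajectory and needs no action gap. It is attained by stepsizes that decay like $1/k^2$, and it improves on the factor $H^6$ implied by the best value bounds. The lower bound holds for every deterministic stepsize sequence. Constant stepsizes have exponent exactly $5$, and the usual polynomial and rescaled linear stepsizes do no better. The upper bounds come from one estimate: the Bellman residual is controlled by the fluctuation of the iterates and by the speed at which their bias changes, and not by the size of the bias.
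\end{abstract}

\section{Introduction}

Q-learning \cite{WD92} is a stochastic approximation (SA) method for the Bellman equation $q^*=\T q^*$. Its asynchronous form changes one entry of a table after each observed transition. When training stops, the agent acts greedily with respect to the table. The main design choice is the stepsize.

The effect of this choice on the \emph{values} is well understood. For a constant stepsize, Zhang and Xie \cite{ZX24} split the error into a transient, a fluctuation around the steady-state mean, and a bias. In the worst case the bias dominates, because the maximum in the update overestimates. As a result, estimating $q^*$ to accuracy $\eps$ takes $\widetilde\Theta(H^4/(\mm\eps^2))$ samples \cite{LCCWC24}. Here $H=1/(1-\gamma)$, and $\mm$ is the smallest sampling frequency.

Much less is known about the \emph{policy}. Passing from values to the greedy policy costs a factor $H$ in accuracy \cite{SY94}. This gives the sample bound $\widetilde O(H^6/(\mm\eps^2))$, the best one we know of for Q-learning. The information-theoretic exponent is $3$ \cite{AMK13,SWWYY18}. Yet adding a constant to the whole table does not change the greedy policy. So it is unclear how much the bias matters for the policy, and which stepsizes are best.

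We answer both questions through the Bellman residual. Let $\kappa$ bound the speed at which $\sqrt{\alpha_k}$ decreases, measured on the clock of the rarest state-action pair. Up to logarithms and higher-order terms, we prove that
\begin{equation}\label{eq:intro}
\|\T q_n-q_n\|_\infty\ \lesssim\ \underbrace{H\sqrt{\alpha_n}}_{\text{fluctuation}}\ +\ \underbrace{\kappa H^{3/2}}_{\text{drift of the bias}}.
\end{equation}
The worst-case bias has size $H^{3/2}\sqrt{\alpha}$, and only its rate of change appears in \eqref{eq:intro}. Our conclusions are as follows.

\begin{itemize}
\item With inverse-square stepsizes $\alpha_k=(1+\kappa\mm k)^{-2}$, the greedy policy is $\eps$-optimal after $\widetilde O(H^{9/2}/(\mm\eps^2))$ Markovian samples, for all $\eps$ below an explicit polynomial threshold.
\item No deterministic stepsize sequence improves the exponent $9/2$. Learning a policy is therefore harder for asynchronous Q-learning than learning the values, by a factor $\sqrt H$.
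\item Constant stepsizes need $\widetilde\Theta(H^5/(\mm\eps^2))$ samples. The same lower bound holds for polynomial stepsizes with exponent at most one and for rescaled linear stepsizes.
\end{itemize}

The main technical difficulty is to show that the large fluctuations created early in training are smoothed out by the later, still noisy, updates. Linearization is unavailable because the greedy policy keeps changing. We compare the process with copies driven by time-stretched versions of the same noise. A copy has the same law as the original, and path by path it is close to the original run at a different speed. Combining these two facts across dyadic time scales gives \eqref{eq:intro}.

\subsection{Related Work}

\paragraph{Q-learning.}
Finite-time value bounds for the asynchronous algorithm appear in \cite{QW20,CMSS21,LCCWC24}. Peng \cite{Peng26} reduces the transient term to a hitting time. The constant-stepsize bias is of order $\alpha$ when the optimal policy is unique \cite{ZX24}, and can be of order $\sqrt\alpha$ under ties \cite{ZHCX24,ZX26}. Stepsizes that decay to zero at the end of training are studied in \cite{BLW26}. All of these results concern values. Policies can be learned with exponent $3$ by other algorithms, using variance reduction \cite{SWWYY18} or regularization \cite{Koz22}. We keep the update of \cite{WD92} unchanged.

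\paragraph{Stochastic approximation.}
Residuals of averaged nonexpansive iterations decay through a diffusive smoothing effect \cite{BB96,CSV14}. The stochastic versions in \cite{BC24,KCSB26} add up the norms of the noise terms and give the rate $n^{-1/6}$. The second of these papers applies the bound to greedy policies in synchronous average-reward Q-learning. Fast stepsize decay is also known to help the last iterate in least squares \cite{GKKN19}.

Several of our tools are borrowed. Subtracting the filtered noise is standard \cite{Wai19,BC24}, and nonsmooth SA is reduced to additive Gaussian noise in \cite{ZHCX24}. The total variance bound goes back to \cite{AMK13}. We use the version for arbitrary policies from \cite{Peng26}, which also uses a particle moving backward in time. The dyadic variance bound in Lemma~\ref{lem:path} follows the idea of \cite{MW00,PU05}.

\section{Preliminaries}

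An MDP has a finite set $\mX$ of $d$ state-action pairs, a transition kernel $P$, rewards $r:\mX\to[0,1]$, and a discount factor $\gamma\in[1/2,1)$. The action set may depend on the state. Write $\|\cdot\|$ for the sup norm, and
\[
(\T q)(x)=r(x)+\gamma\sum_{s}P(s\mid x)\max_a q(s,a),\qquad \rho(q)=\T q-q .
\]
Let $q^*$ be the fixed point of $\T$, let $V^*(s)=\max_aq^*(s,a)$, and let $V^\pi$ be the value of a policy $\pi$. Define
\[
\loss(q)=\max\{\|V^*-V^\pi\|:\ \pi\text{ is greedy for }q\}.
\]
If $\pi$ is greedy for $q$, then both $q^*$ and $q^\pi$ are within $H\|\rho(q)\|$ of $q$. Hence \cite{WB93}
\begin{equation}\label{eq:WB}
\loss(q)\le 2H\|\rho(q)\|.
\end{equation}

\textbf{Behavior policy.} At iteration $k$ we observe a pair $x_k$ and a successor state $s_k'$.

\begin{assumption}\label{as:data}
Given the past and $x_k$, the state $s_k'$ has law $P(\cdot\mid x_k)$. The pair $x_{k+1}$ is then drawn from a fixed kernel $\Gamma(\cdot\mid x_k,s_k')$. The Markov chain $\{x_k\}$ is irreducible and aperiodic on $\mX$.
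\end{assumption}

This covers a single trajectory, where $x_{k+1}$ consists of $s_k'$ and an action drawn from a fixed behavior policy. It also covers i.i.d.\ sampling. Let $\mu$ be the stationary law, $\mm=\min_x\mu(x)$, and $\tm\ge1$ the mixing time at total variation distance $1/4$. The law of $x_0$ is arbitrary.

\textbf{Q-learning.} Starting from $q_0\in[0,H]^{\mX}$, the algorithm sets
\begin{equation}\label{eq:Q}
q_{k+1}(x_k)=q_k(x_k)+\alpha_k\Big(r(x_k)+\gamma\max_aq_k(s_k',a)-q_k(x_k)\Big)
\end{equation}
and leaves the other entries unchanged. The stepsizes $\alpha_k\in[0,1]$ are deterministic. All iterates stay in $[0,H]^{\mX}$.

\begin{definition}
Positive stepsizes are \emph{$\kappa$-regular} if $0\le\alpha_{k+1}^{-1/2}-\alpha_k^{-1/2}\le\kappa\mm$ for all $k$.
\end{definition}

Constant stepsizes are $0$-regular. The sequence $(1+\kappa\mm k)^{-2}$ decays as fast as $\kappa$-regularity allows.

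\textbf{Additional notations.} Let $\sigma_x^2=\gamma^2\var_{s\sim P(\cdot\mid x)}V^*(s)$. For a budget $n$ and a confidence level $\delta\in(0,1)$, put
\[
L=C_0\log\frac{ndH\tm}{\mm\delta},
\]
where $C_0$ is a large universal constant. The letters $c,C$ denote universal constants whose values may change between occurrences.

\section{Main Results}

Section~\ref{sec:res} states the residual bound. Section~\ref{sec:up} derives the sample complexity of the greedy policy from it, and Section~\ref{sec:low} gives the matching lower bounds.

\subsection{Bellman Residual}\label{sec:res}

\begin{thm}\label{thm:res}
Suppose that Assumption~\ref{as:data} holds, that the stepsizes are $\kappa$-regular, and that $\mm\sum_{k<n}\alpha_k\ge3HL$. Let $\bar\alpha=\alpha_n+\kappa^2H^2$. With probability at least $1-\delta$,
\begin{equation}\label{eq:main}
\|\rho(q_n)\|\le CL^6\Big(H\sqrt{\alpha_n}+\kappa H^{3/2}+H^2\bar\alpha^{3/4}\tm^{1/4}+H^3\bar\alpha\,\tm\Big).
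\end{equation}
\end{thm}

The last two terms are of higher order in the stepsize. Apart from logarithms, the first two do not depend on the mixing time, the number of pairs, or the ratios between sampling frequencies. The optimal policy need not be unique.

For a small constant stepsize the residual is $\widetilde O(H\sqrt\alpha)$. This is smaller by a factor $\sqrt H$ than the worst-case distance to $q^*$. Thus Theorem~\ref{thm:res} cannot be derived from a bound on $\|q_n-q^*\|$.

\subsection{Sample Complexity of the Greedy Policy}\label{sec:up}

\begin{cor}\label{cor:up}
There is a universal $c>0$ with the following property. Suppose that Assumption~\ref{as:data} holds and $0<\eps\le H^{-3/2}/\tm$. Then $\loss(q_n)\le\eps$ with probability at least $1-\delta$ in each of these cases:
\begin{enumerate}
\item $\alpha_k=(1+\kappa\mm k)^{-2}$ with $\kappa=\dfrac{c\,\eps}{H^{5/2}L^6}$, and $n\ge\dfrac{L^{12}H^{9/2}}{c^2\mm\eps^2}$;
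\item $\alpha_k\equiv\dfrac{c^2\eps^2}{H^4L^{12}}$, and $n\ge\dfrac{3L^{13}H^5}{c^2\mm\eps^2}$.
\end{enumerate}
\end{cor}

\begin{proof}
In both cases $\sqrt{\alpha_n}\le c\eps H^{-2}L^{-6}$ and $\bar\alpha\le2c^2\eps^2H^{-3}L^{-12}$. In the first case $\mm\sum_{k<n}\alpha_k\ge(1-\sqrt{\alpha_n})/\kappa\ge3HL$. In the second case this condition is immediate. The right side of \eqref{eq:main} is at most
\[
Cc\,\frac{\eps}{H}\Big(1+(\eps^2H^3\tm)^{1/4}+\eps H\tm\Big)\le\frac{\eps}{2H}
\]
when $c$ is small. Now apply \eqref{eq:WB}.
\end{proof}

The inverse-square stepsizes are summable, so they lie outside the Robbins--Monro class. Like a constant stepsize, they are tuned to a target accuracy. A larger $\eps$ can be handled by running the corollary at the threshold value. This gives $\widetilde O\big((H^{9/2}\eps^{-2}+H^{15/2}\tm^2)/\mm\big)$ samples for every $\eps$.

\subsection{Lower Bound for Arbitrary Stepsizes}\label{sec:low}

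\begin{thm}\label{thm:low}
There are universal constants $c,C,H_0$ with the following property. Let $H\ge H_0$, $\eps\in(0,1]$ and $0<\nu\le cH^{-3/2}$. Let $\alpha_0,\dots,\alpha_{n-1}\in[0,1]$, and suppose that one of the following holds:
\begin{enumerate}
\item $n\le cH^{9/2}/(\nu\eps^2)$;
\item $\alpha_k$ is nonincreasing, $(k+1)\alpha_k$ is nondecreasing, and $n(1+\log n)\le cH^5/(\nu\eps^2)$.
\end{enumerate}
Then there are an MDP with at most $H$ states and an i.i.d.\ sampling law with $\mm=\nu$ for which Q-learning started from $q_0=0$ satisfies
\[
\mathbb P\big(\loss(q_n)>\eps\big)\ge1/25 .
\]
If in addition $\nu\le(\eps/H)^C$, the same conclusion holds for an MDP sampled along a single stationary trajectory, with $\mm\in[\nu/2,2\nu]$ and with $d,\tm\le CH\log(H/\eps)$.
\end{thm}

The first case puts no restriction on the stepsizes. The second covers constant stepsizes, $\alpha_k=a(k+1)^{-p}$ with $0<p\le1$, and $\alpha_k=a/(b+k)$ with $b\ge1$. For small $\eps$ and $\mm$, the exponents of $H$ for the recursion \eqref{eq:Q} are therefore as follows.

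\begin{center}
\begin{tabular}{lcc}
\hline
 & $\eps$-accurate values \cite{LCCWC24} & $\eps$-optimal greedy policy\\
\hline
best constant stepsize & $4$ & $5$\\
best stepsize sequence & at most $4$ & $9/2$\\
\hline
\end{tabular}
\end{center}

\section{Proof Outline}

\subsection{Proof Outline for Theorem~\ref{thm:res} on the Residual}

We measure time on the clock of the rarest pair, with the end of training at time $0$:
\[
u(t)=-\mm\int_t^n\alpha_{\lfloor t'\rfloor}\,dt',\qquad 0\le t\le n .
\]
On this clock, pair $x$ is updated at rate $R_x=\mu(x)/\mm\in[1,1/\mm]$. Write $R=\operatorname{diag}(R_x)$.

Let $k_0$ be the last index with $u(k_0)\le-3HL$. Define $b(u(k))=\sqrt{\alpha_k}$ for $k_0\le k\le n$. Interpolate linearly, and extend $b$ as a constant on each side. Regularity gives $0\le\sqrt{\alpha_k}-\sqrt{\alpha_{k+1}}\le\kappa\mm\alpha_k$. So $b$ is nonincreasing, $\kappa$-Lipschitz, and constant on each side of $[-4HL,0]$.

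Take independent two-sided Brownian motions $W_x$, and consider
\begin{align}
Z_u(x)&=\sigma_x\sqrt{R_x}\int_{-\infty}^ue^{-R_x(u-w)}b(w)\,dW_x(w),\label{eq:Z}\\
\dot Y_u&=R\big(\T(Y_u+Z_u)-Y_u\big),\qquad Y_{-\tau_*}=q^*.\label{eq:Y}
\end{align}
The starting time is $\tau_*=K2^{i_*}$, where $K=4\lceil L^4\sqrt H\rceil$ and $i_*=\lceil\log_2(4H^3L)\rceil\le L$. The process $Q=Y+Z$ is Q-learning in continuous time with additive Gaussian noise. It keeps the full nonlinear operator $\T$.

\begin{prop}\label{prop:sde}
With probability at least $1-\delta/2$, $\ \|\rho(Q_0)\|\le CL^6\big(Hb(0)+\kappa H^{3/2}\big)$.
\end{prop}

\begin{prop}\label{prop:couple}
Under the hypotheses of Theorem~\ref{thm:res}, suppose that $L^4\bar\alpha\,\tm\le c$. The data and $W$ can be coupled so that, with probability at least $1-\delta/2$,
\[
\|q_n-Q_0\|\le CL^5\big(H^2\bar\alpha^{3/4}\tm^{1/4}+H^3\bar\alpha\,\tm\big).
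\]
\end{prop}

If $L^4\bar\alpha\,\tm>c$, then \eqref{eq:main} follows from $\|\rho(q_n)\|\le H$. Otherwise it follows from the two propositions, since $\rho$ is $2$-Lipschitz.

Proposition~\ref{prop:sde} is the central step. It suffices to bound how much $Y$ moves in one unit of time. We represent $Y$ by a controlled walk that runs backward in time and jumps about $H$ times. Such a walk can barely detect a relative change of speed below $H^{-1/2}$. This suggests that, after a time $\tau$, the path $Y$ is smooth at scale $\tau/\sqrt H$.

To prove this we must bound the sensitivity of the walk's payoff to its speed. Each jump may contribute as much as the whole fluctuation of $Y$, so adding up the contributions loses a factor $\sqrt H$. Lemma~\ref{lem:path} removes this loss through an inequality that bounds the sensitivity by half of itself plus a small term. The proofs are in Appendices~\ref{app:sde} and~\ref{app:couple}.

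\subsection{Proof Outline for Theorem~\ref{thm:low} on the Lower Bound}

One state has two actions. The action \emph{wait} is a self-loop that loses $2\eps/H$ per step, so a policy that selects it loses $2\eps$. The action \emph{go} leads through a deterministic corridor to a gamble of size $H$. The estimate of \emph{wait} lags behind that of \emph{go}. So \emph{wait} becomes greedy when the estimate of \emph{go} drops quickly.

The corridor is sampled about $\sqrt H$ times as often as the gamble. It can then delay the noise of the gamble by up to $c\sqrt H$ time units without smoothing it. Each of the last $c\sqrt H$ time units must therefore contain about $H^4/\eps^2$ samples of the gamble. Appendix~\ref{app:low} gives the proof.

\section{Conclusions}

The greedy policy of asynchronous Q-learning has horizon exponent $9/2$ under the best stepsize sequence, and exponent $5$ under the best constant stepsize. A good sequence ends small, to limit the fluctuation, and decreases gradually on the clock of the rarest pair, to limit the drift of the bias.

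Our results have three limitations. The upper bound is sharp only for $\eps\le H^{-3/2}/\tm$, a restriction that comes from the Gaussian coupling. The lower bound concerns stepsizes that depend only on the iteration counter, and says nothing about stepsizes adapted to each pair. It also concerns the last iterate. Whether the averaging and extrapolation of \cite{ZX24} can lower the exponent is open.

\appendix

\section{Proof of Proposition~\ref{prop:sde}}\label{app:sde}

We say that an event holds \emph{with high probability} (w.h.p.) if it fails with probability at most $(ndH\tm L/\mm)^Ce^{-L}$. For large $C_0$ this is less than $\delta/2$. We use two standard Gaussian facts \cite{Led96}.
\begin{itemize}
\item[(F1)] Let $F$ be a functional of Brownian motion with $|F(W+\int\varphi)-F(W)|\le z\|\varphi\|_{L^2}$ for all $\varphi$. Then $|F-\E F|\le Cz\sqrt L$ with probability at least $1-e^{-L}$.
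\item[(F2)] Let $G$ be a continuous centered Gaussian process on an interval of length at most $e^L$. Suppose that $\var G_u\le z^2$ and $\var(G_u-G_v)\le z^2e^L|u-v|$. Then $\sup|G|\le Cz\sqrt L$ with probability at least $1-e^{-L}$.
\end{itemize}

\subsection{Step 1: The Backward Walk}

This step is deterministic in $Z$, which may be any bounded measurable path. We call $(Y,Z)$ a \emph{solution at speed $\lambda$} if $Y$ is absolutely continuous and $\dot Y=\lambda R(\T(Y+Z)-Y)$.

Fix a solution $(Y,Z)$ at speed $1$. Let $\pi_u$ be greedy for $Y_u+Z_u$, with ties broken in a fixed order. The \emph{walk at speed $\lambda$} starts at a pair $x$ at time $t$ and moves backward in time. While it is at $y$, a clock rings at rate $\lambda R_y$. At a ring at time $u$, the walk is killed with probability $1-\gamma$. Otherwise it draws $s\sim P(\cdot\mid y)$ and moves to $(s,\pi_u(s))$.

Let $X_u$ be the position of the walk, taken after the ring if $u$ is a ring time. All functions vanish after killing. Write $\mathbf E^\lambda$ for expectation over the walk, $\mathbf E=\mathbf E^1$, and $\|\cdot\|_2$ for the $L^2$ norm under $\mathbf E$. For $v\le t$ put
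\[
J_{v,t}=\int_v^t\dot Y_u(X_u)\,du .
\]
The number of rings is dominated by a geometric variable with mean $H$.

\begin{lem}[cf.\ \cite{AMK13,Peng26}]\label{lem:var}
Let $y_0,y_1,\dots$ be the successive positions of the walk. Then $\mathbf E^\lambda\sum_j\sigma_{y_j}^2\le H^2$.
\end{lem}

\begin{proof}
The function $\psi(z)=2Hz-z^2$ is concave and increasing on $[0,H]$, with $\psi(0)=0$. Let $s\sim P(\cdot\mid y)$ and $\bar V=\E V^*(s)$. Then
\[
\sigma_y^2+\gamma\,\E\psi(V^*(s))\le\gamma\psi(\bar V)\le\psi(\gamma\bar V)\le\psi(q^*(y)).
\]
Also $\psi(q^*(s,a))\le\psi(V^*(s))$ for every $a$. Sum along the walk and use $0\le\psi\le H^2$.
\end{proof}

For $m\in\mathbb N\cup\{\infty\}$, stop the walk at its $m$-th ring or at time $v$, whichever it reaches first. Call this time $\varsigma$.

\begin{lem}\label{lem:comp}
Let $(\hat Y,\hat Z)$ be a solution at speed $\lambda=1+\eta$ on $[v,t]$, and let $U=\hat Y-Y$. Then
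\begin{equation}\label{eq:comp}
U_t(x)\ge\mathbf E^\lambda\Big[U_\varsigma(X_\varsigma)+\eta J_{\varsigma,t}+\sum_{\text{rings }u\ge\varsigma}(\hat Z_u-Z_u)(X_u)\Big].
\end{equation}
\end{lem}

\begin{proof}
Write $(P_uf)(y)=\sum_sP(s\mid y)f(s,\pi_u(s))$. Since $\pi_u$ is greedy for $Y_u+Z_u$,
\begin{align*}
\dot U&=\lambda R\big(\T(\hat Y+\hat Z)-\T(Y+Z)-U\big)+\eta\dot Y\\
&\ge\lambda R(\gamma P_u-I)U+\lambda R\gamma P_u(\hat Z-Z)+\eta\dot Y .
\end{align*}
The operator $\lambda R(\gamma P_u-I)$ is the generator of the walk. Dynkin's formula gives \eqref{eq:comp}.
\end{proof}

Take $\eta=0$ and $m=\infty$, and apply the lemma in both directions. The walk is killed at rate at least $1/H$ and survives at most $H-1$ rings on average. So any two solutions at speed $1$ satisfy
\begin{equation}\label{eq:stab}
\|\hat Y_t-Y_t\|\le e^{-(t-v)/H}\|\hat Y_v-Y_v\|+(H-1)\sup_{[v,t]}\|\hat Z-Z\|.
\end{equation}

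\begin{lem}\label{lem:LR}
Suppose that $|\eta|\le1/4$ and $|\eta|\sqrt{m\wedge H}\le1/2$. Every functional $F$ of the stopped walk satisfies
\[
|\mathbf E^{1+\eta}F-\mathbf EF|\le2|\eta|\sqrt{m\wedge H}\;\|F\|_2 .
\]
\end{lem}

\begin{proof}
Let $\mathcal N$ be the number of rings up to $\varsigma$. The likelihood ratio is $\Lambda=(1+\eta)^{\mathcal N}\exp(-\eta\int_\varsigma^tR_{X_u}du)$. Therefore
\[
\mathbf E\Lambda^2=\mathbf E^{1+2\eta}\Big(\frac{(1+\eta)^2}{1+2\eta}\Big)^{\mathcal N}\le\mathbf E^{1+2\eta}(1+2\eta^2)^{\mathcal N}\le1+4\eta^2(m\wedge H).
\]
The last step uses $\mathcal N\le m$ if $m\le H$, and the geometric bound otherwise. Apply Cauchy--Schwarz to $\mathbf E[(\Lambda-1)F]$.
\end{proof}

\subsection{Step 2: Stretching the Noise}

From now on $(Y,Z)$ is given by \eqref{eq:Z}--\eqref{eq:Y}. For an \emph{anchor} $v\ge-\tau_*$ and $\lambda=1+\eta$, define $\widetilde W=W$ on $(-\infty,v]$ and
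\[
\widetilde W(v+\lambda w)-W(v)=\sqrt\lambda\,\big(W(v+w)-W(v)\big),\qquad w\ge0 .
\]
Let $(\widetilde Y,\widetilde Z)$ solve \eqref{eq:Z}--\eqref{eq:Y} with $\widetilde W$ in place of $W$. Given the increments of $W$ before $v$, it has the same law as $(Y,Z)$. For $u\ge v$ put
\[
(\hat Y_u,\hat Z_u)=\big(\widetilde Y_{v+\lambda(u-v)},\widetilde Z_{v+\lambda(u-v)}\big).
\]
This is a solution at speed $\lambda$, and $\hat Y_v=Y_v$.

Let $\mathcal G$ be the set of integer multiples of $\mm/(\tau_*L)$ in $[-1/4,1/4]$. For a large constant $C$, set
\[
\theta=C\sqrt L\,\big(b(0)/\sqrt H+\kappa\big).
\]

\begin{lem}\label{lem:good}
The following statements hold together w.h.p. On $[-\tau_*,\tau_*]$,
\begin{equation}\label{eq:crude}
\|Y_u-q^*\|,\ \|Q_u-q^*\|\le CH^2\sqrt L\,\sup b\le4H^3L\theta .
\end{equation}
Moreover, for all $\tau=K2^i$ with $0\le i\le i_*$, all integer anchors $v\in[-\tau,\tau]$, all $\eta\in\mathcal G$, $u\in[v,\tau]$ and $x\in\mX$,
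\begin{align}
|Z_u(x)|&\le\theta\tau\sigma_x,\label{eq:G1}\\
|\hat Z_u(x)-Z_u(x)|&\le|\eta|\theta\tau\sigma_x,\label{eq:G2}\\
\|\hat Y_u-Y_{v+\lambda(u-v)}\|&\le\theta\tau H.\label{eq:G3}
\end{align}
\end{lem}

\begin{proof}
Put $\beta=\tau(b(0)/\sqrt H+\kappa)$. Since $\tau\ge\sqrt H$, both $b(-\tau)$ and $\kappa\tau$ are at most $\beta$.

Since $R_x\ge1$, the standard deviation of $Z_u(x)$ is at most $\sigma_x\min\{b(u)+\kappa,\sup b\}$. Fact (F2) gives \eqref{eq:G1}, and also $\|Z_u\|\le CH\sqrt L\sup b$ on $[-\tau_*,2\tau_*]$. Comparing with the solution $(q^*,0)$ in \eqref{eq:stab} gives \eqref{eq:crude} on that interval. By equality in law, the same bounds hold for every copy $(\widetilde Y,\widetilde Z)$.

For \eqref{eq:G2}, write
\[
\hat Z_u(x)=e^{-\lambda R_x(u-v)}Z_v(x)+\sigma_x\int_v^u\sqrt{\lambda R_x}\,e^{-\lambda R_x(u-w)}\,b\big(v+\lambda(w-v)\big)\,dW_x(w).
\]
At $\lambda=1$ this is $Z_u(x)$. For $\lambda\in[3/4,5/4]$, the coefficient of $Z_v(x)$ is $C$-Lipschitz in $\lambda$. The integrand is Lipschitz in $\lambda$ with constant $C\beta\sqrt{R_x}\,e^{-R_x(u-w)/2}$. So $\hat Z_u(x)-Z_u(x)$ has standard deviation at most $C|\eta|\beta\sigma_x$. Its increments have variance at most $C\beta^2\sigma_x^2R_x|u-u'|$. Fact (F2) gives \eqref{eq:G2}.

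For \eqref{eq:G3}, fix $t\ge v$ and add a drift $\varphi$ to $W$ after time $v$. This changes $Z_u(y)$ by
\[
\sigma_y\sqrt{R_y}\int_v^ue^{-R_y(u-w)}b(w)\varphi_y(w)\,dw .
\]
The factor $e^{-R_y(u-w)}$ is the probability that a walk arriving at $y$ at time $u$ has no further ring until time $w$. Apply Lemma~\ref{lem:comp} with $\eta=0$, in both directions. For one of the two associated walks, $Y_t(x)$ changes by at most
\[
b(v)\,\mathbf E\int_v^t\sigma_{X_w}\sqrt{R_{X_w}}\,|\varphi_{X_w}(w)|\,dw
\le\beta\Big(\mathbf E\int_v^t\sigma_{X_w}^2R_{X_w}dw\Big)^{1/2}\|\varphi\|_{L^2}\le\beta H\|\varphi\|_{L^2}.
\]
The last step is Lemma~\ref{lem:var}. By (F1), both $Y_t(x)$ and $\widetilde Y_t(x)$ are within $C\beta H\sqrt L$ of their common conditional mean.

Take a union bound over $i,v,\eta,x$ and over a grid of times $t\le2\tau$ with mesh $\mm/(H^2L^2)$. By \eqref{eq:Y} and \eqref{eq:crude}, both paths are $CH^3L\theta/\mm$-Lipschitz. So the bound extends from the grid to all $t$.
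\end{proof}

The rest of this appendix is deterministic on the event of Lemma~\ref{lem:good}.

\subsection{Step 3: Bounding the Path Integral}

For $0\le i\le i_*$ let $\ell_i=2^i$ and $\tau_i=K\ell_i$, and define
\[
\omega_i=\sup\{\|Y_u-Y_{u'}\|:\ u,u'\in[-\tau_i,\tau_i],\ |u-u'|\le\ell_i\},\qquad D_i=\omega_i+\theta\tau_iH .
\]
Fix $i$ and drop the subscript. We first show that
\begin{equation}\label{eq:speed}
|(\T Q_u-Y_u)(x)|\le3D,\quad\text{that is,}\quad|\dot Y_u(x)|\le3DR_x,\qquad u\in[-3\tau/4,\tau].
\end{equation}
Set $Q=q^*$ before time $-\tau_*$. Then $Y_u(x)=\int_0^\infty R_xe^{-R_xw}(\T Q_{u-w})(x)\,dw$. For $w\le\tau/4$, the bound \eqref{eq:G1} gives $\|Q_u-Q_{u-w}\|\le(1+w)\omega+2\theta\tau H$. This range contributes at most $2D$. By \eqref{eq:crude}, the range $w>\tau/4$ contributes at most $8H^3L\theta e^{-K/4}\le D$. This proves \eqref{eq:speed}.

For the walk started from $(t,x)$, let
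\[
N_{v,t}(x)=\mathbf E\int_v^tR_{X_u}du\le H,\qquad g_{v,t}(x)=\sqrt{N_{v,t}(x)}+\frac{t-v}{\ell}.
\]
Thus $N_{v,t}(x)$ is the expected number of rings in $[v,t]$. Inequality \eqref{eq:speed} gives $|\mathbf EJ_{v,t}|\le3DN_{v,t}(x)$. The next lemma replaces $N$ by its square root.

\begin{lem}\label{lem:path}
For $-3\tau/4\le v<t\le\tau/2$ and every $x$, we have $\|J_{v,t}\|_2\le CL^3D\,g_{v,t}(x)$.
\end{lem}

\begin{proof}
Let $A$ be the supremum of $|\mathbf EJ_{v,t}|/g_{v,t}(x)$ over all such $v,t,x$. It is at most $3D\sqrt H$, hence finite. Fix $v,t,x$, and abbreviate $J,N,g$.

\emph{From means to second moments.} Divide $[v,t]$ dyadically down to depth $M=\lceil\log_2(2\tau/\mm)\rceil\le CL$. For a dyadic interval $I$, let $j_I$ be the conditional mean of $J_I$ at the moment when the walk enters $I$. Let $I^+$ and $I^-$ be the halves of $I$ that are visited first and second. Then
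\[
J=\mathbf EJ+\sum_{l=0}^{M-1}\ \sum_{I\text{ of depth }l}(j_{I^+}+j_{I^-}-j_I)+\sum_{I\text{ of depth }M}(J_I-j_I).
\]
The term $j_{I^+}+j_{I^-}-j_I$ equals $j_{I^-}$ minus its conditional mean at the entrance to $I$. So the terms of one depth are martingale differences. The $L^2$ norm of their sum is at most
\[
\Big(\sum_I\mathbf Ej_{I^-}^2\Big)^{1/2}\le A\Big(\sum_I\mathbf EN_{I^-}\Big)^{1/2}+\frac A\ell\Big(\sum_I|I^-|^2\Big)^{1/2}\le Ag .
\]
Here $N_{I^-}$ is evaluated at the position where the walk enters $I^-$.

The last sum also consists of martingale differences. At depth $M$ we have $\int_IR_{X_u}du\le1$, so \eqref{eq:speed} gives $\sum_I\mathbf EJ_I^2\le9D^2N$. Hence, for all admissible $v,t,x$,
\begin{equation}\label{eq:MW}
\|J\|_2\le Bg,\qquad\text{where } B=(M+1)A+3D .
\end{equation}

\emph{From second moments to means.} If $N\le1$, then $|\mathbf EJ|\le3DN\le3Dg$. Suppose that $N>1$. Put $p=10(M+1)$ and $m=\lceil p^2N\rceil$. Stop the walk as in Step 1, and write $J'=J_{\varsigma,t}$.

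Apply \eqref{eq:MW} to the walk restarted at $\varsigma$. Since $\mathbf EN_{v,\varsigma}(X_\varsigma)\le N$, we get $\|J-J'\|_2\le Bg$. The event $\varsigma>v$ has probability at most $N/m\le p^{-2}$, and $J=J'$ outside it. Therefore
\begin{equation}\label{eq:stop}
\|J'\|_2\le2Bg,\qquad|\mathbf E(J-J')|\le Bg/p .
\end{equation}

Choose $\eta\in\mathcal G$, of either sign, with $1/(2p\sqrt m)\le|\eta|\le1/(p\sqrt m)$. The grid is fine enough because $p\sqrt m\le CL^2\sqrt H$. Use the stretched solution with anchor $\lfloor v\rfloor$. For $u\in[v,t]$, the stretched time lies in $[-\tau,\tau]$ and is within $|\eta|(t-v+1)$ of $u$. By \eqref{eq:G3} and the definition of $\omega$,
\[
\|U_u\|\le D\big(2+|\eta|(t-v)/\ell\big).
\]
By \eqref{eq:G2}, Cauchy--Schwarz and Lemma~\ref{lem:var}, the sum over rings in \eqref{eq:comp} has mean at most $|\eta|\theta\tau H\sqrt m\le|\eta|D\sqrt m$ in absolute value. Dividing \eqref{eq:comp} by $|\eta|$ gives
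\[
\operatorname{sign}(\eta)\,\mathbf E^{1+\eta}J'\le\frac{4D}{|\eta|}+\frac{2D(t-v)}\ell+D\sqrt m\le Cp^2Dg .
\]
Lemma~\ref{lem:LR} and \eqref{eq:stop} give $|\mathbf E^{1+\eta}J'-\mathbf EJ|\le5Bg/p$. Using both signs of $\eta$ and taking the supremum over $v,t,x$, we obtain
\[
A\le Cp^2D+5B/p\le CL^2D+A/2 .
\]
Thus $A\le CL^2D$, and \eqref{eq:MW} completes the proof.
\end{proof}

\subsection{Step 4: Halving the Scale}

\begin{lem}\label{lem:half}
For $1\le i\le i_*$, $\ \omega_{i-1}\le(1/2+C/L)\,\omega_i+C\theta\tau_iH$.
\end{lem}

\begin{proof}
Work at level $i$. Fix $x$ and $t\in[-\tau/2,\tau/2]$, and take the integer anchor $v=-3\tau/4$. Then $\tau/4\le t-v\le5\tau/4$ and $g_{v,t}(x)\le3K$. By Lemma~\ref{lem:path}, $J=J_{v,t}$ satisfies $\|J\|_2\le CL^3DK$.

Let $\eta\in\mathcal G$ with $|\eta|\le4/K$, so that $|\eta|\sqrt H\le L^{-4}$. Lemma~\ref{lem:LR} with $m=\infty$ gives
\[
|\eta|\,|\mathbf E^{1+\eta}J-\mathbf EJ|\le\frac4K\cdot2L^{-4}\cdot CL^3DK\le CD/L .
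\]
Apply \eqref{eq:comp} with $m=\infty$. Here $U_v=0$, and the sum over rings has mean at most $|\eta|\theta\tau H^{3/2}\le\theta\tau H$ in absolute value. Together with \eqref{eq:G3}, this gives, for $h=\eta(t-v)$,
\begin{equation}\label{eq:semi}
Y_{t+h}(x)-Y_t(x)\ge h\,\frac{\mathbf EJ}{t-v}-\epsilon_0,\qquad \epsilon_0=CD/L+2\theta\tau H .
\end{equation}
Every $|h|\le\ell$ corresponds to some $|\eta|\le4/K$. By \eqref{eq:speed}, rounding $\eta$ toward zero to $\mathcal G$ changes each side by at most $CD/L$. So \eqref{eq:semi} holds for all $|h|\le\ell$.

Taking $h=\pm\ell$ shows that $\ell|\mathbf EJ|/(t-v)\le\omega+\epsilon_0$. Then, for $|h|\le\ell/2$,
\[
Y_{t+h}(x)-Y_t(x)\ge-\omega/2-3\epsilon_0/2 .
\]
If both times lie in $[-\tau/2,\tau/2]$, we may exchange their roles. Hence $\omega_{i-1}\le\omega/2+3\epsilon_0/2$.
\end{proof}

\subsection{Step 5: Summing over Scales}

Lemma~\ref{lem:half} says that
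\[
\omega_{i-1}/\ell_{i-1}\le(1+C/L)\,\omega_i/\ell_i+C\theta KH .
\]
By \eqref{eq:crude}, $\omega_{i_*}/\ell_{i_*}\le2\theta$. There are at most $L$ levels, so $\omega_0\le CL\theta KH$. Finally, \eqref{eq:speed} and \eqref{eq:G1} at level $0$ give
\[
\|\rho(Q_0)\|\le\|\T Q_0-Y_0\|+\|Z_0\|\le4D_0\le CL^{11/2}\big(Hb(0)+\kappa H^{3/2}\big).
\]
This proves Proposition~\ref{prop:sde}.

\section{Proof of Proposition~\ref{prop:couple}}\label{app:couple}

We use two more standard facts.
\begin{itemize}
\item[(F3)] Let a martingale have increments bounded by $z$ and total conditional variance at most $V$. Then it stays within $C(\sqrt{VL}+zL)$ of its starting value with probability at least $1-e^{-L}$ \cite{Fre75}.
\item[(F4)] A centered law on $[-H,H]$ is the law of Brownian motion at a randomized stopping time. The mean of this time is the variance of the law, and the time is at most the exit time from $[-H,H]$ (Skorokhod embedding, see \cite{Dur19}).
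\end{itemize}

Let $\hat\alpha=\alpha_{k_0}$, $B=1/\hat\alpha$ and $m=1+\lceil2L\rceil\tm$. The definition of $k_0$ gives
\[
1/n\le\hat\alpha\le(\sqrt{\alpha_n}+4\kappa HL)^2\le CL^2\bar\alpha .
\]
By the hypothesis of the proposition, $mL\le B$. After $m-1$ steps from any start, the chain is within $e^{-L}\le\mm/n$ of $\mu$ in total variation.

The increment in \eqref{eq:Q} is $\alpha_k(\xi_k+f(q_k,x_k,s_k'))$, where
\[
\xi_k=\gamma\big(V^*(s_k')-(PV^*)(x_k)\big),\qquad f(q,x,s)=\gamma\big(\max_aq(s,a)-V^*(s)\big)-(q-q^*)(x).
\]
The function $f$ is $2$-Lipschitz in $q$ and vanishes at $q^*$. Its mean over $s\sim P(\cdot\mid x)$ is $\rho(q)(x)$.

\subsection{Step 1: The Coupling}

For each pair $x$, cut the iterations from $k_0$ onward into blocks of length $\lceil B/\mu(x)\rceil$. Give each pair and each of its blocks an independent Brownian motion $\mathsf w$.

By (F4), embed in $\mathsf w$ an i.i.d.\ sequence with the law of $\xi_k$ given $x_k=x$. For each embedded value, draw a successor state from its conditional law given that value. When $x$ is sampled in the block, use the next unused successor. The resulting data have the law in Assumption~\ref{as:data}.

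On a block starting at $t_0$, define
\[
\sigma_x\sqrt{\mu(x)}\,\big(\mathsf B_x(t)-\mathsf B_x(t_0)\big)=\mathsf w\big(\sigma_x^2\mu(x)(t-t_0)\big).
\]
If $\sigma_x=0$, take any independent Brownian motion for $\mathsf B_x$. The $\mathsf B_x$ are independent standard Brownian motions.

Set $dW_x(u(t))=\sqrt{\mm\alpha_{\lfloor t\rfloor}}\,d\mathsf B_x(t)$ for $t\in[k_0,n]$, and extend $W$ independently elsewhere. The noise driving \eqref{eq:Z} is then $\sigma_x\sqrt{\mu(x)}\,\tilde\alpha(t)\,d\mathsf B_x(t)$, where $\tilde\alpha(t)=b(u(t))\sqrt{\alpha_{\lfloor t\rfloor}}$. The function $\tilde\alpha$ is nonincreasing, and $\tilde\alpha(k)=\alpha_k$.

\subsection{Step 2: Errors within a Block}

Let $\bar q(t)=q_{\lceil t\rceil}$, and define
\begin{align*}
G_x^1(t)&=\sum_{k_0\le j<t}\mathbf 1\{x_j=x\}\,\xi_j-\sigma_x\sqrt{\mu(x)}\,\mathsf B_x(t),\\
G_x^2(t)&=\sum_{k_0\le j<t}\mathbf 1\{x_j=x\}f(q_j,x,s_j')-\mu(x)\int_{k_0}^t\rho(\bar q(t'))(x)\,dt' .
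\end{align*}

\begin{lem}\label{lem:block}
Fix $k\ge k_0+m$ and $E>0$. W.h.p.\ the following implication holds. If $\|q_j-q^*\|\le E$ for $k-m\le j\le n$, then $G_x^1$ and $G_x^2$ oscillate by at most
\[
\phi(E)=CL\big(H(Bm)^{1/4}+E\sqrt{Bm}+mH\big)
\]
on the intersection of $[k,n]$ with any block of any pair $x$.
\end{lem}

\begin{proof}
Consider terms $\mathbf 1\{x_j=x\}h_j(s_j')$, where $|h_j|\le z$ and the function $h_j$ is determined by the data up to iteration $j-m$. Split a block into residue classes modulo $m$.

Within one class, the conditional mean of a term is within $Cz\mm/n$ of $\mu(x)(Ph_j)(x)$. The conditional variances sum to at most $Cz^2B/m$. Apply (F3) to each class and use $mL\le B$. W.h.p., all partial sums within the block satisfy
\begin{equation}\label{eq:partial}
\Big|\sum_j\big(\mathbf 1\{x_j=x\}h_j(s_j')-\mu(x)(Ph_j)(x)\big)\Big|\le Cz\sqrt{BmL}.
\end{equation}
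Terms with $j<m$, if any, contribute at most $2zm$ and are covered by this bound.

Take $h_j=1$. The number of visits to $x$ between $t_0$ and $t$ is within $C\sqrt{BmL}$ of $\mu(x)(t-t_0)$. In particular it is at most $CB$.

The increments of the embedding times have exponential tails at scale $CH^2$. By Bernstein's inequality, the $i$-th embedding time is w.h.p.\ within $CH^2\sqrt{BL}$ of $i\sigma_x^2$ for all $i\le CB$. Thus $G_x^1(t)-G_x^1(t_0)$ is an increment of $\mathsf w$ over a subinterval of $[0,CH^2B]$ of length at most $CH^2\sqrt{BmL}$. By the Brownian modulus of continuity, it is w.h.p.\ at most $CLH(Bm)^{1/4}$.

In $G_x^2$, replace $q_j$ and $q_{j+1}$ by $q_{j-m}$. One iteration moves the table by at most $\hat\alpha H$, so the total change on a block is at most $CB\cdot m\hat\alpha H=CmH$. Now apply \eqref{eq:partial} with $z=2E$ and
\[
h_j(s)=f(q_{j-m},x,s)\,\mathbf 1\{\|q_{j-m}-q^*\|\le E\}.\qedhere
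\]
\end{proof}

\subsection{Step 3: Propagating the Errors}

By construction,
\[
d\bar q(x)=\alpha_{\lfloor t\rfloor}\mu(x)\rho(\bar q)(x)\,dt+\sigma_x\sqrt{\mu(x)}\,\tilde\alpha\,d\mathsf B_x+\tilde\alpha\,dG_x^1+\alpha_{\lfloor t\rfloor}\,dG_x^2 .
\]
For $t\ge k$ define
\[
\bar Z_{u(t)}(x)=Z_{u(t)}(x)+\int_{[k,t)}e^{-R_x(u(t)-u(t'))}\big(\tilde\alpha(t')\,dG_x^1(t')+\alpha_{\lfloor t'\rfloor}\,dG_x^2(t')\big).
\]
Then $(\bar q-\bar Z,\bar Z)$, as a function of $u$, is a solution at speed $1$.

Let $\beta_j\le1/B$ be the first stepsize in block $j$ of pair $x$, and let $t$ lie in block $i$. Across a complete block $l$, the exponential weight decays by a factor of at least $e^{B\beta_{l+1}}$. The weights in the integral are products of two monotone functions. So integration by parts bounds the contribution of block $j$ by
\[
C\phi(E)\,\beta_j\exp\Big(-B\sum_{l=j+2}^i\beta_l\Big)\le Ce^2\phi(E)\,\beta_j\exp\Big(-B\sum_{l=j}^i\beta_l\Big).
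\]
Summing over $j$ gives $\|\bar Z-Z\|\le C\hat\alpha\phi(E)$.

Now apply \eqref{eq:stab}. By \eqref{eq:crude}, the initial difference is at most $CH^2\sqrt L$. After $HL$ time units its contribution is below $1/n\le\hat\alpha$. Under the condition of Lemma~\ref{lem:block}, we therefore have
\begin{equation}\label{eq:pass}
\|q_j-Q_{u(j)}\|\le CLH\big(H\hat\alpha^{3/4}m^{1/4}+E\sqrt{\hat\alpha m}+H\hat\alpha m\big)\quad\text{whenever }u(j)\ge u(k)+HL .
\end{equation}

We use \eqref{eq:pass} twice. Note that $m$ iterations take at most one time unit.

First take $k=k_0+m$ and $E=H$. Together with \eqref{eq:crude} and $\sup b=\sqrt{\hat\alpha}$, this gives
\[
\|q_j-q^*\|\le E_1:=CLH^2\sqrt{\hat\alpha m}\qquad\text{whenever }u(j)\ge-2HL+1 .
\]
Next take $E=E_1$, and let $k$ be $m$ plus the first such index $j$. Then $u(k)\le-HL$, and \eqref{eq:pass} at $j=n$ gives
\[
\|q_n-Q_0\|\le CL^2\big(H^2\hat\alpha^{3/4}m^{1/4}+H^3\hat\alpha m\big).
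\]
Substituting $\hat\alpha\le CL^2\bar\alpha$ and $m\le CL\tm$ proves Proposition~\ref{prop:couple}.

\section{Proof of Theorem~\ref{thm:low}}\label{app:low}

Put $\Delta=2\eps/H$. Call $\lambda_k=\nu\sum_{j=k}^{n-1}\alpha_j$ the \emph{lag} of iteration $k$. The hard instance depends on whether
\begin{equation}\label{eq:long}
\lambda_0>\frac H{48}\log\frac H{4\eps}.
\end{equation}

\subsection{Step 1: Short Runs}

Suppose that \eqref{eq:long} fails. A state $s_0$ has two actions. The action \emph{good} has reward $1$ and leads to an absorbing state $\top$ with reward $1$. The action \emph{bad} is a self-loop with reward $1-\Delta$. A policy that selects \emph{bad} loses $2\eps$.

Sample \emph{good}, $\top$ and \emph{bad} with probabilities $\nu$, $\nu$ and $8\nu$. Give the remaining probability to an absorbing state $\bot$ with reward $0$.

Let $A$ be the sum of the stepsizes used on \emph{good} or $\top$, and let $A'$ be the sum used on \emph{bad}. Split the samples of \emph{bad} uniformly at random into four classes. Their four sums and $A$ are exchangeable, so $A'\ge4A$ with probability at least $1/5$. Markov's inequality gives $A\le24\lambda_0$ with probability at least $11/12$. Both events hold with probability at least $1/10$, and then $y=e^{-2A/H}\ge2\Delta$.

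Since $e^{-2\alpha/H}\le1-\alpha/H\le e^{-\alpha/H}$, on these events
\begin{align*}
\max\{q_n(\text{good}),q_n(\top)\}&\le H(1-y),\\
q_n(\text{bad})&\ge H(1-\Delta)(1-y^2)\ge(1+\Delta/2)H(1-y).
\end{align*}
So \emph{bad} is greedy with probability at least $1/10$.

\subsection{Step 2: The Delay Line}

Now suppose that \eqref{eq:long} holds. Set
\[
w=1/100,\qquad M=10^4,\qquad R=M\sqrt H,\qquad J=\lfloor\sqrt H/(2M)\rfloor .
\]
Among the disjoint windows $\{k:\lambda_k\in[jw,(j+1)w)\}$, $1\le j\le J$, let $\mathcal W$ be one with the fewest iterations. Let $v$ be the left endpoint of its lag interval. All lags in $\mathcal W$ are at most $\lambda_0/2$.

We always have $|\mathcal W|\le n/J$. In the second case of the theorem, $\lambda_0\le\nu n\alpha_{n-1}(1+\log n)$, and hence
\[
|\mathcal W|\le1+\frac{w}{\nu\alpha_{n-1}}\le1+\frac{n(1+\log n)}H .
\]
In either case
\begin{equation}\label{eq:few}
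\nu|\mathcal W|\le Cc\,H^4/\eps^2 .
\end{equation}

Let $h=\lceil R(v+w/2)\rceil\le H/100$. The MDP has states $s_0,\dots,s_h,\top,\bot$. Only $s_0$ has two actions.

\begin{center}
\begin{tabular}{llll}
\hline
pair & reward & successor & sampling probability\\
\hline
\emph{wait} at $s_0$ & $1/2-\Delta$ & $s_0$ & $\nu$\\
\emph{go} at $s_0$ & $1/2$ & $s_1$ & $R\nu$\\
$s_i$, $1\le i<h$ & $1/2$ & $s_{i+1}$ & $R\nu$\\
$s_h$ (the gamble) & $1/2$ & $\top$ or $\bot$, equally likely & $M\nu$\\
$\top$ & $1$ & $\top$ & $R\nu$\\
$\bot$ & $0$ & $\bot$ & the rest\\
\hline
\end{tabular}
\end{center}

The rest is at least $R\nu$, because $\nu\le cH^{-3/2}$. Every $s_i$ has optimal value $H/2$. A policy that selects \emph{wait} loses $2\eps$.

Let $\underline q(\text{wait})$ follow the update of $q(\text{wait})$, but with $q(\text{go})$ in place of the maximum. Then $q(\text{wait})\ge\underline q(\text{wait})$, and the modified recursion is linear. The entry $q_k(\bot)$ stays at $0$. So the target at the gamble is $1/2+\gamma(1+\zeta_k)q_k(\top)/2$, where the $\zeta_k$ are fair signs, independent of each other and of $\{x_k\}$.

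To solve the linear recursion, run a walk backward from iteration $n-1$. If the walk is at $x_k$, it rings at iteration $k$ with probability $\alpha_k$. At a ring it is killed with probability $1-\gamma$, and otherwise it follows the transition kernel. From \emph{wait} it moves to \emph{go}.

Given $\{x_k\}$, let $p_k^{\rm go}$ and $p_k^{\rm wait}$ be the probabilities of a ring at the gamble at iteration $k$, for walks started at \emph{go} and at \emph{wait}. Unrolling the recursion gives
\begin{equation}\label{eq:lin}
\underline q_n(\text{wait})-q_n(\text{go})=O+\sum_kc_k\zeta_k,\qquad c_k=\frac\gamma2\,q_k(\top)\,(p_k^{\rm wait}-p_k^{\rm go}).
\end{equation}
The offset $O$ and the coefficients $c_k$ depend only on $\{x_k\}$.

With all signs set to zero, the difference in \eqref{eq:lin} equals $-\Delta$ at the fixed point. So $|O+\Delta|$ is at most $H$ times the sum of the probabilities that the two walks survive all $n$ iterations.

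\subsection{Step 3: The Delayed Noise Is Not Smoothed}

Average over $\{x_k\}$. A walk at a pair with sampling probability $z\nu$ rings at iteration $k$ with probability $z\iota_k$, where $\iota_k=\nu\alpha_k$ is the increment of the lag. To compute holding times, extend the sequence by $\alpha_k=1$ for $k<0$.

Let $T$ be the lag spent at such a pair, including the iteration of the ring. The ring occurs exactly once, so $\E T=1/z$ given the earlier part of the walk. Applying this identity at each intermediate iteration gives $\E T^2\le2/z^2$. In addition,
\[
\mathbb P(T\le t)\le zt,\qquad\mathbb P(T>t)\le e^{-z(t-\nu)} .
\]

Ignore killing for the moment. The walk from \emph{go} rings at the gamble at a lag with mean $h/R+1/M$ and variance at most $h/R^2+1/M^2\le2/M^2$. The mean is within $2/M$ of $v+w/2$. By Chebyshev's inequality, the lag is in $[v,v+w)$ with probability at least $0.99$. The walk reaches the gamble alive with probability $\gamma^h\ge0.99$.

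The walk from \emph{wait} first spends more than $w$ at \emph{wait}, with probability at least $0.99$. The remaining lag until its ring at the gamble is at least $v$, again with probability at least $0.99$. Consequently
\[
\E\sum_{k\in\mathcal W}p_k^{\rm go}\ge0.98,\qquad\E\sum_{k\in\mathcal W}p_k^{\rm wait}\le0.02 .
\]
Both sums lie in $[0,1]$.

A walk that survives all iterations spends a lag of at least $\lambda_0/3$ at \emph{wait}, at the gamble, or at the other pairs together. At the other pairs it is killed at rate at least $R/H$. By \eqref{eq:long}, for large $H_0$, its survival probability is at most
\[
9\exp\big(-\lambda_0/(3\sqrt H)\big)\le\Delta/(200H).
\]
Similarly, $\E[H-q_k(\top)]\le He^{-R\lambda_0/(2H)}\le H/1000$ at the first $k\in\mathcal W$. The sequence $q_k(\top)$ is nondecreasing.

Markov's inequality and a union bound now show that the following statements hold together with probability at least $0.6$:
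\begin{itemize}
\item $\sum_{k\in\mathcal W}p_k^{\rm go}\ge0.8$ and $\sum_{k\in\mathcal W}p_k^{\rm wait}\le0.2$;
\item $|O|\le2\Delta$, and $q_k(\top)\ge0.9H$ for all $k\in\mathcal W$;
\item the gamble is sampled at most $10M\nu|\mathcal W|$ times in $\mathcal W$.
\end{itemize}
On this event $|\sum_{k\in\mathcal W}c_k|\ge H/8$. The coefficient $c_k$ vanishes unless the gamble is sampled at iteration $k$. By Cauchy--Schwarz and \eqref{eq:few}, for small $c$,
\[
\sum_kc_k^2\ge\frac{H^2}{640M\nu|\mathcal W|}\ge(6\Delta)^2 .
\]

The sum $\sum_kc_k\zeta_k$ is symmetric, and its fourth moment is at most three times its squared variance. By the Paley--Zygmund inequality, it is at least half its standard deviation with probability at least $3/32$. Hence, by \eqref{eq:lin},
\[
\mathbb P\big(q_n(\text{wait})\ge q_n(\text{go})+\Delta\big)\ge0.6\cdot3/32>1/20 .
\]
This proves the theorem for i.i.d.\ sampling.

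\subsection{Step 4: Embedding in a Single Trajectory}

Take the instance of Step 1 or Step 2, and call its states and actions \emph{original}. Updates at $\bot$ change nothing. So we may lower its sampling probability to $R\nu$ and leave the remaining iterations idle. The sampling probabilities $\nu_x$ then lie in $[\nu,R\nu]$.

Add an action \emph{reset} at every original state. It leads through a deterministic corridor of $\Lambda=\lceil H\log(2H^2/\eps)\rceil$ new states to a hub. The hub moves to each original state with probability $\sqrt\nu$, and otherwise stays put. All new rewards are $0$. The behavior policy takes an original action $x$ with probability $\nu_x/\sqrt\nu$, and otherwise resets.

The resulting chain is irreducible and aperiodic. Its stationary mass outside the hub is at most $CH\Lambda\sqrt\nu$. From any start, it is at the hub after $10(\Lambda+2)$ steps with probability at least $0.9$, so $\tm\le C\Lambda$. For $\nu\le(\eps/H)^C$, each original state has stationary mass within a factor $2$ of $\sqrt\nu$. It follows that $\mm\in[\nu/2,2\nu]$.

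Start the chain in stationarity at time $-1$. For each $k\ge0$, draw an independent proposal, which consists of a move from the hub, the action taken there, and its successor. Execute the proposal if the chain is at the hub at time $k-1$. The proposals that contain an original action form exactly the i.i.d.\ sample of Steps 1--3.

The original transitions of the trajectory differ from this sample only if such a proposal is not executed, or if two original actions occur in a row. The probability of a difference is at most
\[
C\,n\Big(\sum_x\nu_x\Big)(H\Lambda+R)\sqrt\nu\le1/100 ,
\]
because $\nu n\le H^5/\eps^2$ and $\nu\le(\eps/H)^C$.

Suppose that the samples agree. Let $q_k'$ be the iterates on the enlarged MDP. Put $z=\max_k\|q_k\|$ and $z'=\max_k\|q_k'\|$. Every \emph{reset} entry stays at most $\gamma^\Lambda z'$. By induction, $0\le q_k'-q_k\le\gamma^\Lambda z'$ on the original pairs. The new rewards vanish, so $z'$ is attained at an original pair. Hence $z'\le2z$, and the perturbation is at most $\eps z/H^2$.

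On the failure events above, the wrong action leads by at least $\eps z/H^2$. In Step 3 this follows from $z\le H$. In Step 1 the iterates are nondecreasing, so $z=q_n(\text{bad})$ and the lead is at least $\Delta z/4$.

Thus some greedy policy for $q_n'$ selects the wrong action or \emph{reset} at $s_0$. The optimal action value of \emph{reset} is at most $1$, so both choices lose more than $\eps$. This happens with probability at least $1/20-1/100=1/25$, which completes the proof of Theorem~\ref{thm:low}.

\end{document}
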